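# The Number of Anchors Needed for Levitin-Polyak Well-Posedness of Monotone Vector Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Coercivity of an equilibrium problem requires one fixed point, an anchor, to beat all remote feasible points. We ask how many anchors a Levitin-Polyak well-posed problem needs. We consider finite dimensional problems on unbounded closed convex sets, with a continuous cone-monotone bifunction that is cone-convex in its second variable. For these, well-posedness is equivalent to the existence of finitely many anchors. With one criterion the worst case number is $\ell+1$, where $\ell$ is the dimension of the lineality space of the feasible set, except on affine subspaces of odd dimension, where it is $\ell$. With $m\ge2$ criteria, $O(\kappa^{2(m-1)})$ anchors suffice on each feasible set, where $\kappa$ is a condition number. For every pointed, closed and solid ordering cone, each smaller exponent fails on some fixed feasible set.

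**Keywords:** Vector equilibrium problems; Levitin-Polyak well-posedness; Coercivity; Scalarization; Condition number

## 1 Introduction and preliminaries

The well-posedness notion of Levitin and Polyak [12] was carried over to vector equilibrium problems in [13, 15]. For monotone problems, Wang [16] obtained two sufficient conditions. The first is coercivity with respect to a single point. The second is that every linear scalarization has a nonempty compact solution set. The second condition is also necessary, while the first is not. This suggests allowing several points in the coercivity condition and asking how many are needed.

Coercivity with respect to a compact set of points goes back to Karamardian [11]. For scalar problems, conditions of this kind and related recession conditions are known to characterize nonempty bounded solution sets [2, 3, 4, 7]. The closest result to ours is the strict feasibility theorem [8]. It implies that one point suffices for a well-posed monotone variational inequality on a set containing no line. For vector problems, a strong form of strict feasibility is known to be sufficient [9]. To our knowledge, the number of points has not been studied. We determine its worst case for one criterion on every unbounded closed convex set (Theorem 2.2). For several criteria we find the smallest exponent of the condition number that gives a bound on all such sets (Theorems 2.1 and 2.3).

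Let $X$ be a normed space of dimension $n<\infty$. Let $Z$ be a real vector space of dimension $m<\infty$, ordered by a pointed closed convex cone $C$, and fix $e\in\operatorname{int}C$. We call $m\geq 1$ the number of criteria and put $r=m-1$. The set of weights
$$\Lambda=\{\lambda\in Z^*:\lambda\ge0\text{ on }C,\ \lambda(e)=1\},$$
denoted by $C^{*0}$ in [16], is compact, convex and $r$-dimensional. We give $Z$ the norm $|z|=\max_{\lambda\in\Lambda}|\lambda(z)|$. Dual spaces carry the dual norms.

Let $X_1\subseteq X$ be closed and convex, let $K$ be a closed convex cone in a normed space $Y$, and let $g:X_1\to Y$ and $h:X_1\times X_1\to Z$. With $X_0=\{x\in X_1:g(x)\in K\}$, the problem is
$$\text{(VEP)}\qquad\text{find }\bar x\in X_0\text{ with }h(\bar x,y)\notin-\operatorname{int}C\text{ for all }y\in X_0.$$
Its solution set is $\bar X$. The following assumption is in force in all statements.

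**Assumption 1.1.** The mappings $g$ and $h$ are continuous, $g$ is $K$-concave, and $X_0$ is unbounded. For all $x,y\in X_1$, the mapping $h(x,\cdot)$ is $C$-convex, $h(x,x)=0$, and $h(x,y)+h(y,x)\le_C0$.

Then $X_0$ is closed and convex, and the functions $d_{X_0}$ and $d_K\circ g$ are convex on $X_1$, where $d_P$ is the distance to a set $P$. We write $X_0^\infty$ for the recession cone of $X_0$, and $\ell$ for the dimension of the lineality space $L=X_0^\infty\cap(-X_0^\infty)$.

**Definition 1.1.** For $x_k\in X_1$ and $0\le\epsilon_k\to0$, consider the conditions
$$h(x_k,y)+\epsilon_ke\notin-\operatorname{int}C\quad\forall y\in X_0,\tag{1}$$
$$d_{X_0}(x_k)\le\epsilon_k,\tag{2}$$
$$d_K(g(x_k))\le\epsilon_k.\tag{3}$$
(VEP) is *Levitin-Polyak well-posed* if $\bar X\ne\emptyset$ and every sequence satisfying (1) and (2) has a cluster point in $\bar X$. Using (3) in place of (2) defines *generalized Levitin-Polyak well-posedness*.

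**Definition 1.2.** A finite set $A\subseteq X_0$ is an *anchor set* if there are $c,R>0$ such that, for each $x\in X_0$ with $\|x\|\ge R$, some $a\in A$ satisfies
$$h(x,a)\le_C-c\|x\|e.\tag{4}$$
The *anchor number* $N(h)$ is the least size of an anchor set, or $\infty$ if there is none.

The anchor number does not depend on the norm or on the choice of origin in $X$.

For $p\in X^*$, the tilted mapping $h_p(x,y)=h(x,y)-\langle p,y-x\rangle e$ again satisfies Assumption 1.1. For $\lambda\in\Lambda$, put
$$\bar X_{\lambda,p}=\{x\in X_0:\lambda h_p(x,y)\ge0\ \ \forall y\in X_0\},$$
$$R_{\lambda,p}=\{d\in X_0^\infty:\lambda h_p(y,y+td)\le0\ \ \forall y\in X_0,\ \forall t>0\}.$$

## 2 Main results

We begin with three known facts. The first is Ky Fan's inequality [6]. The second follows by separating the convex set $h(x,X_0)+\epsilon e+C$ from $-\operatorname{int}C$. The third is due to Flores-Bazán [7]; see also [16, Lemma 2.1].

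**Lemma 2.1.**

*(i) Let $B$ be a nonempty compact convex set in a finite dimensional space. Let $f:B\times B\to\mathbb R$ be continuous, convex in the second variable and zero on the diagonal. Then $f(x,\cdot)\ge0$ on $B$ for some $x\in B$.*

*(ii) Let $x\in X_1$ and $\epsilon\ge0$. Then $h(x,y)+\epsilon e\notin-\operatorname{int}C$ for all $y\in X_0$ if and only if $\lambda h(x,\cdot)\ge-\epsilon$ on $X_0$ for some $\lambda\in\Lambda$. In particular, $\bar X=\bigcup_\lambda\bar X_{\lambda,0}$.*

*(iii) The set $\bar X_{\lambda,p}$ is nonempty and compact exactly when $R_{\lambda,p}=\{0\}$.*

The next two lemmas adapt the proof of [16, Theorem 2.2] and the scalarization theorem of Huang, Fang and Yang [10] for vector variational inequalities. We include proofs for completeness.

**Lemma 2.2.** *The set $G=\{(\lambda,p):R_{\lambda,p}=\{0\}\}$ is open in $\Lambda\times X^*$. Suppose that $(\lambda_k,p_k)\to(\lambda,p)\in G$ and $0\le\epsilon_k\to0$. If $x_k\in X_1$ satisfy (2) or (3), and $\lambda_kh_{p_k}(x_k,\cdot)\ge-\epsilon_k$ on $X_0$, then $\{x_k\}$ is bounded.*

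**Proof.** The relation $d\in R_{\lambda,p}$ is closed and the unit sphere is compact, so $G$ is open.

Suppose that $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to d$ along a subsequence. Fix $y\in X_0$ and $t>0$, and put $s_k=t/\|x_k\|$. The points $y_k=y+s_k(x_k-y)$ eventually lie in $X_1$ and converge to $y+td$. Convexity of $d_{X_0}$ or of $d_K\circ g$ gives $y+td\in X_0$. Convexity and monotonicity of $h_{p_k}$ give
$$\lambda_kh_{p_k}(y,y_k)\le s_k\lambda_kh_{p_k}(y,x_k)\le s_k\epsilon_k.$$
Hence the unit vector $d$ lies in $R_{\lambda,p}$, which is impossible. □

**Lemma 2.3.** *The following are equivalent, and they hold if $N(h)<\infty$.*

*(a) (VEP) is Levitin-Polyak well-posed.*

*(b) (VEP) is generalized Levitin-Polyak well-posed.*

*(c) $\bar X$ is nonempty and bounded.*

*(d) $\bar X_{\lambda,0}$ is nonempty and compact for every $\lambda\in\Lambda$.*

**Proof.** Every sequence in $\bar X$ satisfies (1)–(3), so each of (a) and (b) implies (c).

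Under (c), the set $\{\lambda:\bar X_{\lambda,0}\ne\emptyset\}$ is nonempty and closed. It equals $\{\lambda:(\lambda,0)\in G\}$, so it is also open in the connected set $\Lambda$. This gives (d).

Assume (d), and let $\{x_k\}$ satisfy (1) and either (2) or (3). Choose $\lambda_k$ by Lemma 2.1(ii) and pass to a subsequence with $\lambda_k\to\lambda$. By Lemma 2.2 this subsequence of $\{x_k\}$ is bounded, and by continuity its cluster points lie in $\bar X_{\lambda,0}$. Thus (a) and (b) hold.

Finally, let $A$ be an anchor set, and enlarge $R$ so that $A\subseteq B=\{x\in X_0:\|x\|\le R\}$. Apply Lemma 2.1(i) to $\lambda h$ on $B$. By (4), the resulting point $x$ has $\|x\|<R$. It is thus a local, hence global, minimizer of $\lambda h(x,\cdot)$ on $X_0$. So the closed set $\bar X_{\lambda,0}$ is nonempty, and (4) shows that it lies in $B$. □

From now on we call $h$ *well-posed* when (a)–(d) hold.

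**Definition 2.1.** Let $h$ be well-posed. A number $\rho>0$ is *admissible* if $h_p$ is well-posed whenever $\|p\|\le\rho$. Let $S_\rho$ be the union of the solution sets of these tilted problems. The *condition number* $\kappa(h)$ is the infimum, over admissible $\rho$ and all $\tau>0$, of
$$\kappa_{\rho,\tau}=\frac1{\rho\tau}\sup\{|h(a,y)|:a\in S_\rho,\ y\in X_0,\ \|y-a\|\le\tau\}.$$

Thus $\kappa(h)$ compares the slope of $h$ at the perturbed solutions with the size of the perturbations that preserve well-posedness. For a vector variational inequality, $h(x,y)=F(x)(y-x)$, it is at most $\sup_{S_\rho}\|F\|/\rho$.

By Lemma 2.2 and compactness of $\Lambda$, all small $\rho$ are admissible, and $S_\rho$ is bounded for admissible $\rho$. Hence $\kappa(h)<\infty$. Also $\kappa(h)\ge1$. Indeed, take a unit vector $d\in X_0^\infty$, a functional $p$ with $\|p\|=\langle p,d\rangle=\rho$, and $a\in\bar X_{\lambda,p}$. Then $\lambda h(a,a+\tau d)\ge\rho\tau$.

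The fixed point step in the next proof is the argument of the Gale-Nikaido-Debreu lemma [5].

**Theorem 2.1.** Let $h$ be well-posed. Suppose that $0<\theta<1$ and that $p_1,\dots,p_\nu\in X^*$ have norm at most $1$ and satisfy
$$\max_i\langle p_i,d\rangle>\theta\|d\|\qquad\forall d\in X_0^\infty\setminus\{0\}.\tag{5}$$
Then
$$N(h)\le c_m\,\nu\left(\frac{\kappa(h)}{\theta}\right)^{2(m-1)},$$
where $c_m$ depends only on $m$, and $c_1=1$.

**Proof.** Fix an admissible $\rho$ and $\tau>0$. Put
$$\kappa'=\kappa_{\rho,\tau},\qquad\eta=\frac{\theta}{6\kappa'}<1,\qquad q=\lceil m/\eta\rceil.$$
Let $W\subseteq\Lambda$ be a maximal set with mutual distances at least $\eta$. Every weight is then at distance less than $\eta$ from $W$. Comparing $r$-dimensional volumes shows that a ball of radius $s$ centered in $W$ contains at most $(1+2s/\eta)^r$ points of $W$. Since $\Lambda$ has diameter at most $2$, we get $|W|\le(5/\eta)^r$.

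Choose $a_{i,w}\in\bar X_{w,\rho p_i}$ for $i\le\nu$ and $w\in W$. Let $A$ consist of all convex combinations $\sum_{j=1}^mt_ja_{i,w_j}$ in which each $t_j$ is a multiple of $1/q$ and $\|w_j-w_1\|\le2\eta$ for all $j$. Then
$$|A|\le\nu\,(5/\eta)^r\,5^{r^2}(q+1)^r\le5^{r^2}(540m)^r\,\nu\,(\kappa'/\theta)^{2r}.$$
It suffices to show that $A$ is an anchor set, since we may then take the infimum over $\rho$ and $\tau$.

Let $x\in X_0$ have sufficiently large norm. By (5) and compactness of the unit sphere, there is an index $i$ such that the points $a_w=a_{i,w}$ satisfy
$$\langle p_i,x-a_w\rangle\ge\theta\|x\|,\qquad\tau\le\|x-a_w\|\le2\|x\|\qquad\forall w\in W.$$
Put $s_w=\tau/\|x-a_w\|$ and
$$z_w=\frac{h(a_w,\,a_w+s_w(x-a_w))}{\rho s_w\|x\|}.$$
Then
$$|z_w|\le2\kappa',\qquad w(z_w)\ge\theta,\qquad h(x,a_w)\le_C-h(a_w,x)\le_C-\rho\|x\|z_w.\tag{6}$$
The first relation comes from the definition of $\kappa'$, the second from the choice of $a_w$, and the third from monotonicity and convexity.

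For $\lambda\in\Lambda$, let $z(\lambda)$ be the convex combination of the $z_w$ with coefficients proportional to $\max\{0,\eta-\|\lambda-w\|\}$. This mapping is continuous, and (6) gives
$$\lambda(z(\lambda))\ge\theta-2\kappa'\eta=2\theta/3.$$
Apply Lemma 2.1(i) to $f(\lambda,\lambda')=(\lambda'-\lambda)(z(\lambda))$. We obtain $\lambda^*$ with $\lambda'(z(\lambda^*))\ge2\theta/3$ for every $\lambda'\in\Lambda$, that is, $z(\lambda^*)\ge_C(2\theta/3)e$.

The point $z(\lambda^*)$ belongs to the polytope $\operatorname{conv}\{z_w:\|w-\lambda^*\|<\eta\}$. Move it in the direction $e$ as far as the polytope allows. The new point lies in a supporting hyperplane. By Carathéodory's theorem in that hyperplane, it is a convex combination of $m$ points $z_{w_1},\dots,z_{w_m}$ with $\|w_j-\lambda^*\|<\eta$.

Round its coefficients to nonnegative multiples $t_j$ of $1/q$ with sum $1$, changing each by at most $1/q$. The combination changes in norm by at most $2\kappa'm/q\le\theta/3$, so $\sum_jt_jz_{w_j}\ge_C(\theta/3)e$. The point $a=\sum_jt_ja_{w_j}$ belongs to $A$, and convexity and (6) yield
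$$h(x,a)\le_C-\frac{\rho\theta}{3}\|x\|e.\qquad\square$$

**Corollary 2.1.** (VEP) is (generalized) Levitin-Polyak well-posed if and only if $N(h)<\infty$. In that case
$$N(h)\le c_m(2n)^{2m-1}\kappa(h)^{2(m-1)}.$$

**Proof.** The coordinate functionals of an Auerbach basis of $X$ and their negatives satisfy (5) with $\nu=2n$ and $\theta=1/(2n)$. Apply Theorem 2.1 and Lemma 2.3. □

For one criterion the condition number disappears, and the worst case can be found exactly.

**Theorem 2.2.** Let $m=1$ and fix $X_0$. The maximum of $N(h)$ over all well-posed $h$ is $\ell$ if $X_0$ is an affine subspace of odd dimension, and is $\ell+1$ otherwise.

**Proof.** Identify $Z$ with $\mathbb R$ and $e$ with $1$, and use a Euclidean norm on $X$.

*Step 1: $\ell+1$ anchors suffice.* The closed convex cone $X_0^\infty\cap L^\perp$ is pointed, so some $p\in L^\perp$ is positive on its nonzero elements. Let $q_0,\dots,q_\ell$ be the vertices of a simplex in $L$ with barycenter $0$. Then $\max_i\langle p+q_i,d\rangle>0$ for every nonzero $d\in X_0^\infty$. After scaling, these functionals satisfy (5) for some $\theta$. Theorem 2.1 gives $N(h)\le\ell+1$.

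*Step 2: on an affine subspace of odd dimension, $\ell$ anchors suffice.* We may assume that $X_0=X=\mathbb R^\ell$ and $0\in\bar X$. Then $h(x,0)\le0$ for all $x$. Let $D$ be the set of unit vectors $d$ for which some sequence satisfies
$$\|x_k\|\to\infty,\qquad\frac{x_k}{\|x_k\|}\to d,\qquad\frac{h(x_k,0)}{\|x_k\|}\to0.$$
A diagonal argument shows that $D$ is closed. We claim that it is not the whole sphere.

For each $d\in D$ fix such a sequence. Taking subgradients of $h(x_k,\cdot)$ at $0$, we find $v_k$ with
$$h(y,x_k)\le-h(x_k,y)\le-h(x_k,0)+\|x_k\|\langle v_k,y\rangle\qquad\forall y.\tag{7}$$
Each $h(y,\cdot)$ has an affine minorant, so $\langle v_k,y\rangle$ is bounded below for every $y$. Hence $\{v_k\}$ is bounded, and after passing to a subsequence it has a limit $v(d)$. By (7),
$$\limsup_k\frac{h(y,x_k)}{\|x_k\|}\le\langle v(d),y\rangle\qquad\forall y.\tag{8}$$
If $v(d)=0$, then (8) and the convexity argument of Lemma 2.2 give $h(y,y+td)\le0$ for all $y$ and $t>0$. This contradicts Lemma 2.1(iii), so $v(d)\ne0$.

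Let $d'\in D$, with associated sequences $x_j'$ and $v_j'$. The subgradient inequality gives
$$h(x_j',x_k)\ge h(x_j',0)-\|x_j'\|\langle v_j',x_k\rangle.$$
Taking $y=x_j'$ in (8), we get $\langle v(d),x_j'\rangle\ge-\|x_j'\|\langle v_j',d\rangle$. Therefore
$$\langle v(d),d'\rangle+\langle v(d'),d\rangle\ge0\qquad\forall d,d'\in D.\tag{9}$$

Suppose that $D$ is the whole sphere. The left sides of (9) for the four pairs $(\pm d,\pm d')$ sum to zero, so equality always holds in (9). Letting $d'$ run through an orthonormal basis shows that $v$ is the restriction of a linear map, and this map is skew-symmetric. Since $\ell$ is odd, it is singular. This contradicts $v(d)\ne0$ and proves the claim.

Choose a unit vector $d_0\notin D$. Let $q_1,\dots,q_\ell$ be the vertices of a simplex in $d_0^\perp$ with barycenter $0$. The function $\max_i\langle q_i,d\rangle$ is nonnegative, and it is positive on the compact set $\{d\in D:\langle d,d_0\rangle\ge0\}$. For small $\delta>0$, the vectors $p_i=q_i-\delta d_0$ therefore satisfy $\max_i\langle p_i,d\rangle>0$ on all of $D$. Scale them so that each $h_{p_i}$ has a solution $a_i$. There is $M>0$ such that
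$$h(x,a_i)\le-\langle p_i,x-a_i\rangle\le M\|x\|\qquad\text{for }\|x\|\ge1.\tag{10}$$

For some $\eta>0$, every $x$ of large norm satisfies
$$\min\{h(x,0),h(x,a_1),\dots,h(x,a_\ell)\}\le-\eta\|x\|.$$
Otherwise (10) would produce $d\in D$ with $\langle p_i,d\rangle\le0$ for all $i$.

Choose $t\in(0,1)$ with $(1-t)\eta>tM$. If $h(x,a_i)\le-\eta\|x\|$, then $h(x,ta_i)\le-t\eta\|x\|$. If $h(x,0)\le-\eta\|x\|$, then $h(x,ta_1)\le-((1-t)\eta-tM)\|x\|$. So $\{ta_1,\dots,ta_\ell\}$ is an anchor set.

*Step 3: the bounds are attained.* Place $0$ in the relative interior of $X_0$. If $X_0$ is a subspace of odd dimension, let $L'$ be a hyperplane of $L$ through $0$. Otherwise let $L'=L$. In both cases $L'$ lies in an even dimensional subspace $E$ of $\operatorname{span}X_0$. Let $J$ be skew-symmetric with kernel $E^\perp$, let $P$ be the orthogonal projection onto $(L')^\perp$, and put
$$h(x,y)=\langle(J+P)x,y-x\rangle.$$
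Assumption 1.1 holds and $0\in\bar X$. If $x\in\bar X$, testing with $y=0$ gives $x\in L'$. Then $h(x,y)=\langle Jx,y\rangle\ge0$ for all $y$ near $0$ in $E$, so $Jx=0$ and $x=0$. Thus $h$ is well-posed.

Let $j=\dim L'$. If $j=0$, then trivially $N(h)\ge1$. If $j\ge1$ and $a_1,\dots,a_j\in X_0$, there is a nonzero $x\in L'$ with $\langle Jx,a_i\rangle=0$ for $i<j$ and $\langle Jx,a_j\rangle\ge0$. Then $h(tx,a_i)\ge0$ for all $i$ and all $t>0$. Hence $N(h)\ge j+1$. □

The exponent in Theorem 2.1 has two sources: a net of weights and a grid of convex combinations. To show that both are needed, we use a kernel of finite rank that detects the order of very close numbers. Its construction is a self-similar one in a Heisenberg group, written in coordinates. It was suggested by the vertical curves of Antonelli and Young [1] and the point-line configurations of Logunov and Zakharov [14].

We say that $H(s,t)$ has *finite rank* if it is a finite sum of products $f_1(s)f_2(t)$ of bounded functions.

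**Lemma 2.4.** *For every $\alpha>0$ there is a function $H:[0,1)^2\to\mathbb R$ of finite rank such that $H(s,t)=-H(t,s)$, and $H(s,t)\ge2(s-t)^\alpha$ whenever $s>t$.*

**Proof.** Take an integer $b$ with $b^\alpha\ge100$, and let $s=\sum_{i\ge0}s_ib^{-i-1}$ be the standard expansion in base $b$. Define
$$\zeta(s)=\sum_{i<k}10^{-i-k}\operatorname{sgn}(s_i-s_k),$$
$$H_0(s,t)=\sum_{i,k\ge0}10^{-i-k}\operatorname{sgn}(s_i-t_k)+\zeta(s)-\zeta(t).$$
The function $H_0$ is skew-symmetric. It has finite rank because its double sum equals
$$\sum_{a,a'=0}^{b-1}\operatorname{sgn}(a-a')\,\xi_a(s)\xi_{a'}(t),\qquad\xi_a(s)=\sum_{i:\,s_i=a}10^{-i}.$$
Regrouping gives
$$H_0(s,t)=\sum_i100^{-i}\operatorname{sgn}(s_i-t_i)+\sum_{i<k}10^{-i-k}B_{ik},$$
where
$$B_{ik}=\operatorname{sgn}(s_i-t_k)-\operatorname{sgn}(t_i-t_k)+\operatorname{sgn}(s_i-s_k)-\operatorname{sgn}(t_i-s_k).$$
Here $|B_{ik}|\le4$, and $B_{ik}=0$ if $s_i=t_i$.

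Let $s>t$, and let $j$ be the first index at which the digits differ. Then $s_j>t_j$ and $s-t\le b^{-j}$, so
$$H_0(s,t)\ge100^{-j}\left(1-\frac1{99}-\frac49\cdot\frac{100}{99}\right)\ge\frac12\,100^{-j}\ge\frac12(s-t)^\alpha.$$
Take $H=4H_0$. □

**Theorem 2.3.** Let $m\ge2$, and fix $C$ and $e$.

(i) For each $0<\gamma<2(m-1)$ there are a finite dimensional normed space $X$, a closed convex set $X_0\subseteq X$ containing no line, and well-posed mappings $h^\epsilon$ on $X_0$, $0<\epsilon<1$, such that
$$\frac{N(h^\epsilon)}{\kappa(h^\epsilon)^\gamma}\to\infty\qquad\text{as }\epsilon\to0.$$

(ii) If $X$ and $X_0$ may depend on $\epsilon$, there are well-posed $h^\epsilon$ for which (5) holds with $\nu=1$ and $\theta=1/2$, $\kappa(h^\epsilon)\to\infty$, and
$$N(h^\epsilon)\ge c\,\kappa(h^\epsilon)^{2(m-1)},$$
where $c>0$ depends only on $C$ and $e$.

In both parts the problems are affine vector variational inequalities, and each of their scalarizations has anchor number $1$.

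**Proof.** *Step 1: the construction.* By an affine change of coordinates, identify $\Lambda$ with a compact convex subset of $[0,1)^r$ with nonempty interior. Then $Z$ is the space of affine functions on $\mathbb R^r$, the cone $C$ consists of those that are nonnegative on $\Lambda$, and $e=1$. Fix $\mu>0$ and a closed cube $\Gamma$ of side $\mu$, parallel to the axes, with $\Gamma+[-\mu,\mu]^r\subseteq\Lambda$.

Fix $\alpha\ge0$ and put $\delta=\epsilon^{1/(1+\alpha)}$. If $\alpha>0$, take $H$ from Lemma 2.4. If $\alpha=0$, take the finite rank function
$$H(s,t)=2\operatorname{sgn}(\lfloor s/\epsilon\rfloor-\lfloor t/\epsilon\rfloor).$$
In both cases $(s-t)H(s,t)\ge0$, and $|H(s,t)|\ge2\delta^\alpha$ when $|s-t|\ge\delta$. Consequently
$$(s-t)H(s,t)\ge2\delta^\alpha|s-t|-2\epsilon.\tag{11}$$

For $v\in\Lambda$ and $u\in[0,1]^r$, define $\beta_{v,u}:\Lambda\to\mathbb R^r$ by
$$\beta_{v,u}(w)=\big(H(w_i,v_i)-u_i\big)_{i=1}^r.$$
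Since $H$ has finite rank, these functions span a finite dimensional space $V$. Give it the norm $\|\beta\|=\sup_w\|\beta(w)\|_\infty$. Then $\|\beta_{v,u}\|\le\sigma:=1+\sup|H|$.

For $w\in\Lambda$, define a linear map $T_w:V\to Z$ by
$$(T_w\beta)(\lambda)=\langle\lambda-w,\beta(w)\rangle.$$
Its norm is at most $r$. Let $\mathcal T$ be the closed convex hull of these maps in $\mathcal L(V,Z)$. Equip $X=\mathbb R\times V\times\mathcal L(V,Z)$ with the maximum of the three norms, take $g=0$, and put
$$X_1=X_0=\{(s,\beta,T):\|\beta\|\le s,\ T\in\mathcal T\}.$$
The recession cone is $\{(s,\beta,0):\|\beta\|\le s\}$. So $X_0$ contains no line, and the single functional $(s,\beta,T)\mapsto s$ satisfies (5) with $\theta=1/2$.

For $x=(s,\beta,T)$ and $x'=(s',\beta',T')$, let
$$\begin{aligned}h^\epsilon(x,x')&=T\beta'-T'\beta+\epsilon(s'-s)e\\&=T(\beta'-\beta)-(T'-T)\beta+\epsilon(s'-s)e.\end{aligned}\tag{12}$$
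This defines an affine vector variational inequality with $h^\epsilon(x,x')+h^\epsilon(x',x)=0$. Hence Assumption 1.1 holds.

*Step 2: the condition number.* Let $\lambda\in\Lambda$, $\|p\|\le\epsilon/2$ and $a_\lambda=(0,0,T_\lambda)$. Since $(T_\lambda\beta)(\lambda)=0$, we have $\lambda h^\epsilon(x,a_\lambda)=-\epsilon s$. If $x\in X_0$ and $\|x\|\ge2r$, then $\|x-a_\lambda\|=\|x\|=s$, and so
$$\lambda h_p^\epsilon(x,a_\lambda)\le-\frac\epsilon2\|x\|.$$
Thus each scalarization has one anchor. By Lemma 2.3, applied with one criterion, $\bar X_{\lambda,p}$ is nonempty and compact, and its points have norm less than $2r$.

It follows that $h^\epsilon$ is well-posed and $\rho=\epsilon/2$ is admissible. For $a\in S_\rho$ and $\|y-a\|\le1$, formula (12) gives $|h^\epsilon(a,y)|\le r+2r+\epsilon\le4r$. Therefore
$$\kappa(h^\epsilon)\le8r/\epsilon.\tag{13}$$

*Step 3: the anchor number.* Let $A$ be an anchor set, and let $T^a$ be the third component of $a\in A$. Choose a finitely supported probability distribution of $w\in\Lambda$, with expectation $E_a$, such that $\|T^a-E_aT_w\|\le\epsilon$.

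Fix $v\in\Gamma$ and $u\in[0,\delta^\alpha]^r$. The points $x_k=(k\sigma,k\beta_{v,u},T_v)$ are feasible and $\|x_k\|\to\infty$. So some $a\in A$ satisfies $h^\epsilon(x_k,a)\le_C0$ for infinitely many $k$. Assign such an $a$ to the pair $(v,u)$. Dividing by $k$ and letting $k\to\infty$ gives $T^a\beta_{v,u}\ge_C-\sigma\epsilon e$, whence
$$E_a\langle\lambda-w,\beta_{v,u}(w)\rangle\ge-2\sigma\epsilon\qquad\forall\lambda\in\Lambda.$$
On the other hand, (11) and $0\le u_i\le\delta^\alpha$ give
$$\langle w-v,\beta_{v,u}(w)\rangle\ge\delta^\alpha\|w-v\|_1-2r\epsilon.$$
Take expectations and add. With $c_0=2\sigma+2r$, the result is
$$\langle\lambda-v,E_a\beta_{v,u}(w)\rangle\ge\delta^\alpha E_a\|w-v\|_1-c_0\epsilon\qquad\forall\lambda\in\Lambda.$$
First take $\lambda=v$, and then move $\lambda$ from $v$ by $\pm\mu$ along the $i$-th axis. This yields, for every $i$,
$$|E_aw_i-v_i|\le c_0\delta,\qquad|E_aH(w_i,v_i)-u_i|\le c_0\epsilon/\mu.\tag{14}$$

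Now let $v$ run through a grid of mesh $3c_0\delta$ in $\Gamma$, and let $u$ run through a grid of mesh $3c_0\epsilon/\mu$ in $[0,\delta^\alpha]^r$, each grid starting at a corner. Each has at least $(\mu/(3c_0\delta))^r$ points. The anchor assigned to a grid pair determines $v$ by the first inequality in (14), and then determines $u$ by the second. Distinct pairs therefore have distinct anchors, and
$$N(h^\epsilon)\ge\left(\frac{\mu}{3c_0}\right)^{2r}\epsilon^{-2r/(1+\alpha)}.\tag{15}$$

For (i), choose $\alpha>0$ with $2r/(1+\alpha)>\gamma$. Then $X$, $X_0$ and $c_0$ are independent of $\epsilon$, and (13) and (15) give the assertion. For (ii), take $\alpha=0$, so that $\sigma=3$, and use (13) and (15) again. Since $N(h^\epsilon)\to\infty$, Theorem 2.1 shows that $\kappa(h^\epsilon)\to\infty$. □

**Remark 2.1.** The anchor number of well-posed problems is already unbounded for $n=3$ and $m=2$. Take $C=\mathbb R^2_+$, $X_0=\{(s,\beta,y):|\beta|\le s,\ |y|\le1\}$ and
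$$h(x,x')=\big[(ys'-\beta')-(y's-\beta)\big](1,-1)+\epsilon(s'-s)(1,1).$$
The points $(0,0,y')$, with $y'$ in a finite $\epsilon/2$-net of $[-1,1]$, form an anchor set, so $h$ is well-posed. An anchor that beats arbitrarily remote points with $\beta=us$ must satisfy $|y'-u|\le\epsilon$. Hence $N(h)\ge1/\epsilon$.

**Remark 2.2.** The dimension of $X$ in Theorem 2.3(i) depends on $\gamma$. We have shown that $2(m-1)$ is the least exponent valid for all feasible sets, even when the constant may depend on the set. The best exponent for a prescribed pair $(n,m)$ is not determined here.
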